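# A Short Proof of Asymptotic Efficiency for the Multiarmed Bandit Problem with Multiple Plays: Finite-State Markovian Rewards

Claude

*Autonomous unpublished manuscript*

*Abstract*—At every stage, $m$ of $N$ independent finite-state Markov chains are sampled. The chains are irreducible and aperiodic, with positive initial distributions and the same possible transitions, and their stationary means increase strictly with an unknown real parameter. Anantharam, Varaiya, and Walrand gave a logarithmic lower bound for the regret of uniformly good rules, assuming continuity of the Kullback–Leibler number. They showed that it is attained when the transition probabilities are log-concave in the parameter. We give a short, self-contained proof. A single rule, different from theirs, handles tied arms, dense and isolated parameter values, and the case of bounded regret. It is analyzed by counting along one sample path. When the bound is written with an infimum of Kullback–Leibler numbers, neither continuity nor log-concavity is needed.

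## I. INTRODUCTION

We return to the allocation problem of Anantharam, Varaiya, and Walrand [1], [2]. Let $X\subset\mathbb R$ be finite. For each $\theta\in\mathbb R$ we are given a transition matrix $P(\theta)=[P(x,y,\theta)]$ and an initial distribution $p(\theta)$ on $X$. There are $N$ independent arms. The rewards $Y_{j1},Y_{j2},\dots$ from successive plays of arm $j$ form a Markov chain with parameter $\theta_j$. The configuration $C=(\theta_1,\dots,\theta_N)$ is unknown, but its entries lie in a known set $\Theta\subset\mathbb R$. An allocation rule selects $m$ distinct arms at each stage, using past decisions and rewards.

The standing assumptions, both taken from [2], are as follows. First,

$$\text{the }P(\theta)\text{ are irreducible and aperiodic with the same zero entries, and all }p(x,\theta)>0.\tag{1.1}$$

Second, with $\pi(\theta)$ the invariant distribution of $P(\theta)$,

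$$\mu(\theta)=\sum_x x\,\pi(x,\theta)\quad\text{is strictly increasing.}\tag{1.2}$$

The main result of [2] is a lower bound of the type of Lai and Robbins [3], together with its attainability under a log-concavity condition. Attainability is the harder half, and is the half we simplify. The proof in [2] uses regeneration, two large deviation theorems, and a fourth moment estimate. It has separate rules for dense and isolated parameter values, and refers to [1] for both counting arguments.

Moulos [4] gives a finite-time analysis for exponential families of chains under a Doeblin-type condition. He retains the round-robin comparison with well-sampled arms, and develops Chernoff and maximal inequalities from Perron–Frobenius theory. The shortest multiple-play analysis known to us, and the closest to ours, is that of Proutiere and Wang [5]. It treats Bernoulli arms with distinct means, using randomized exploration, concentration at stopping times, and a deviation inequality for Kullback–Leibler indices. Luedtke, Kaufmann, and Chambaz [6] allow ties among i.i.d. arms by using the lower bound in the proof of the upper bound. These papers do not give the results of [2] for isolated parameter values.

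Our rule plays the $m-1$ arms with the best sample means, and one more arm chosen by an upper confidence bound. The idea of exploring with only one play goes back to [1], and is explicit in [5], [7], [8]. Our contribution is the analysis in Section V, with a tie-break that takes care of isolated values. No initial sampling, round robin, randomization, or test for well-sampled arms is required. The only tail estimates used for the rule are the inequalities of Azuma and Ville.

Sections II–V assume only (1.1) and (1.2). Section VI recovers the statements of [2] under the hypotheses made there.

## II. SETUP

Let $\theta^*$ be the $m$th largest of $\theta_1,\dots,\theta_N$, counted with multiplicity. Call arm $j$ *$m$-worst* if $\theta_j<\theta^*$, and put $\Delta_j=\mu(\theta^*)-\mu(\theta_j)$. Let $T_t(j)$ be the number of plays of arm $j$ in the first $t$ stages, and let $S_t$ be the total reward from these stages.

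Write $V$ for the sum of the $m$ largest of the means $\mu(\theta_j)$. The *regret* and the *loss at stage $s$* are

$$R_t(C)=tV-ES_t,\qquad \ell_s=V-\sum_{j\text{ played at }s}\mu(\theta_j)\ \ge 0.$$

A rule is *uniformly good* if $R_t(C)=o(t^\alpha)$ for all $C\in\Theta^N$ and $\alpha>0$.

Sums over $(x,y)$ will run over the possible transitions. Define

$$I(\theta,\eta)=\sum_{x,y}\pi(x,\theta)P(x,y,\theta)\log\frac{P(x,y,\theta)}{P(x,y,\eta)},$$

$$J(\theta,v)=\inf\{I(\theta,\eta):\eta\in\Theta,\ \eta>v\},\qquad c(C)=\sum_{j\ m\text{-worst}}\frac{\Delta_j}{J(\theta_j,\theta^*)},$$

where $\inf\emptyset=\infty$ and $1/\infty=0$. Constants defined by such infima appear in [9], [10].

We use three textbook inequalities.

- *Azuma:* If $D_1,\dots,D_n$ are martingale differences with $|D_a|\le b$, then $\Pr\{|\sum_a D_a|\ge r\}\le 2e^{-r^2/(2nb^2)}$ for $r>0$.
- *Ville:* If $W_n$ is a nonnegative supermartingale with $W_0=1$, then $\Pr\{\sup_n W_n\ge r\}\le 1/r$ for $r>0$.
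- *Pinsker:* The Kullback–Leibler number between two distributions on $X$ is at least half the square of their $L^1$ distance.

Fix an arm $j$ and suppress $j$ and $\theta_j$ in the notation. Let $\mathcal G_n$ be generated by $Y_1,\dots,Y_n$, all rewards of the other arms, and any independent randomization used by the rule. Until the rule calls for play $n+1$ of arm $j$, it has seen nothing outside $\mathcal G_n$. Hence

$$\{T_t(j)\le n\}\in\mathcal G_n.\tag{2.1}$$

The next lemma is a standard application of Poisson's equation; compare [11].

*Lemma 2.1:* For $f:X^2\to\mathbb R$, put $F_n=\sum_{1\le a<n}f(Y_a,Y_{a+1})$ and $\bar f=\sum_{x,y}\pi(x)P(x,y)f(x,y)$.

1) Under any rule, $EF_{T_t(j)}-\bar f\,ET_t(j)$ is bounded in $t$.

2) For each $\delta>0$ there is an integrable random integer $A\ge1$ such that $|F_n-n\bar f|\le\delta n$ for all $n\ge A$.

*Proof:* The left null space of $\mathrm{Id}-P$ is spanned by $\pi$, so its range consists of all functions with $\pi$-mean zero. Choose $u$ with $u(x)-Pu(x)=\sum_yP(x,y)f(x,y)-\bar f$. Then

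$$D_a=f(Y_a,Y_{a+1})-\bar f+u(Y_{a+1})-u(Y_a)$$

is bounded and satisfies $E[D_a\mid\mathcal G_a]=0$. By telescoping, $F_n-n\bar f-\sum_{a<n}D_a$ is bounded by a constant.

By (2.1), $E\sum_{a<T_t(j)}D_a=\sum_{a<t}E[D_a1(T_t(j)>a)]=0$, which proves 1).

Azuma's inequality gives $\Pr\{|F_n-n\bar f|>\delta n\}\le Ke^{-\kappa n}$ for some $K,\kappa>0$. The last $n$ at which this event occurs (zero if there is none) therefore has mean at most $\sum_n nKe^{-\kappa n}<\infty$. Add one to it to obtain $A$. □

Applying 1) to each arm with $f(x,y)=x$ gives

$$R_t(C)=E\sum_{s\le t}\ell_s+O(1).\tag{2.2}$$

*Lemma 2.2:* If $\theta<v$, then $\inf_{\eta\ge v}I(\theta,\eta)>0$. In particular, $c(C)<\infty$.

*Proof:* Suppose that $\eta_k\ge v$ and $I(\theta,\eta_k)\to0$. All $\pi(x,\theta)$ are positive, so Pinsker's inequality, applied to each row, gives $P(\eta_k)\to P(\theta)$. Every limit point of $\pi(\eta_k)$ is then invariant for $P(\theta)$. Thus $\mu(\eta_k)\to\mu(\theta)$, contradicting $\mu(\eta_k)\ge\mu(v)>\mu(\theta)$. □

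## III. A LOWER BOUND FOR UNIFORMLY GOOD RULES

The proof is the change of measure used in [1]–[3]. By (2.1), it can be carried out at a fixed sample size.

*Theorem 3.1:* Assume (1.1) and (1.2), and let the rule be uniformly good. For every $C\in\Theta^N$, every $m$-worst arm $j$, and every $\epsilon>0$,

$$\lim_{t\to\infty}\Pr\left\{T_t(j)\ge\frac{(1-\epsilon)\log t}{J(\theta_j,\theta^*)}\right\}=1.\tag{3.1}$$

Consequently,

$$\liminf_{t\to\infty}\frac{ET_t(j)}{\log t}\ge\frac1{J(\theta_j,\theta^*)},\qquad \liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge c(C).\tag{3.2}$$

*Proof:* We may suppose that $b=(1-\epsilon)/J(\theta_j,\theta^*)$ is positive. Choose $\eta\in\Theta$ with $\eta>\theta^*$, and a number $\rho$, such that $bI(\theta_j,\eta)<\rho<1$. Let primes refer to the configuration in which $\theta_j$ is replaced by $\eta$.

At most $m-1$ arms other than $j$ have parameters above $\theta^*$. In the new configuration, a stage that omits $j$ therefore plays an arm with parameter at most $\theta^*$, and loses at least $\mu(\eta)-\mu(\theta^*)$. By (2.2) and uniform goodness, $E'(t-T_t(j))=o(t^{1-\rho})$.

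Put $n=\lfloor b\log t\rfloor$, with $t$ large. On $\mathcal G_n$, the log-likelihood ratio of $\Pr$ to $\Pr'$ is

$$\Lambda_n=\log\frac{p(Y_1,\theta_j)}{p(Y_1,\eta)}+\sum_{a<n}\log\frac{P(Y_a,Y_{a+1},\theta_j)}{P(Y_a,Y_{a+1},\eta)}.$$

By (2.1),

$$\begin{aligned}\Pr\{T_t(j)\le n\}&\le\Pr\{\Lambda_n>\rho\log t\}+t^\rho\,{\Pr}'\{T_t(j)\le n\}\\ &\le\Pr\{\Lambda_n>\rho\log t\}+t^\rho\,\frac{E'(t-T_t(j))}{t-n}.\end{aligned}$$

Lemma 2.1 gives $\Lambda_n/n\to I(\theta_j,\eta)$ a.s. under $\Pr$. Both terms thus tend to zero, proving (3.1) and the first part of (3.2).

The second part follows from (2.2) and the identity

$$\ell_s=\sum_{j\text{ played},\ \theta_j<\theta^*}\Delta_j+\sum_{i\text{ not played},\ \theta_i>\theta^*}\big(\mu(\theta_i)-\mu(\theta^*)\big).\qquad\square$$

## IV. CONSTRUCTION OF THE STATISTICS

Let $h_{jn}$ be the mean of the first $n$ rewards of arm $j$, with $h_{j0}=0$. For a stochastic matrix $Q$ on $X$ and $\eta\in\mathbb R$, set

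$$L_{jn}(Q)=\prod_{1\le a<n}Q(Y_{ja},Y_{j,a+1}),\qquad Z_{jn}(\eta)=\log\frac{\int L_{jn}(Q)\,dQ}{L_{jn}(P(\eta))}.$$

Here empty products equal 1, and $dQ$ is the uniform probability measure on all stochastic matrices. The statistic $Z_{jn}(\eta)$ measures the evidence against $\theta_j=\eta$. It will be compared with

$$\beta(t)=\log(1+t\log^2t),\qquad t\ge1.$$

This function is nonnegative and increasing, $\beta(t)/\log t\to1$, and $\sum_te^{-\beta(t)}<\infty$.

Confidence sets based on mixtures of likelihood ratios are classical [12], and a one-sided mixture is used in [2]. For Dirichlet mixtures in tests of Markov chains, see [13], [14]. For the relation between such tests and optimal single-play rules with i.i.d. rewards, see [15]. The threshold $\beta$, and the use of a random time as in (4.1) below, follow [16, ch. 10].

*Lemma 4.1:* Fix $C$ and $0<\epsilon<1$. There is an integrable random integer $A\ge1$ such that, almost surely, for every arm $j$,

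$$Z_{jn}(\theta_j)\le\beta(A)\qquad\text{for all }n\ge0,\tag{4.1}$$

and, whenever $\theta_i>\theta_j$,

$$h_{in'}>h_{jn}\qquad\text{for all }n,n'\ge A,\tag{4.2}$$

$$Z_{jn}(\eta)\ge(1-\epsilon)\,n\,I(\theta_j,\eta)\qquad\text{for all }n\ge A,\ \eta\ge\theta_i.\tag{4.3}$$

*Proof:* Each property persists when $A$ is increased. We may therefore treat each property and each choice of arms separately, and take the maximum of the resulting variables. Write $P=P(\theta_j)$.

For (4.1), note that $L_{jn}(Q)/L_{jn}(P)$ is a nonnegative supermartingale starting at 1. Indeed, in state $x$ its next factor has conditional mean $\sum_{y:P(x,y)>0}Q(x,y)\le1$. Its integral $\exp Z_{jn}(\theta_j)$ is then also such a supermartingale. Let $A$ be the least $t\ge1$ with $\sup_nZ_{jn}(\theta_j)\le\beta(t)$. Ville's inequality gives $\Pr\{A>t\}\le e^{-\beta(t)}$, so $EA<\infty$.

For (4.2), apply Lemma 2.1 to arms $i$ and $j$, with $f(x,y)=x$ and $4\delta<\mu(\theta_i)-\mu(\theta_j)$. If also $A\ge\max_{x\in X}|x|/\delta$, both sample means are within $2\delta$ of their limits from sample size $A$ on.

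For (4.3), put $q(x,y)=\pi(x,\theta_j)P(x,y)$ and $H=-\sum_{x,y}q(x,y)\log P(x,y)$. Let $0<\delta<1$. By Lemma 2.1, for $n\ge A$ each transition $(x,y)$ occurs between $(1-\delta)nq(x,y)$ and $(1+\delta)nq(x,y)$ times among the first $n$ rewards. Logarithms of probabilities are nonpositive, so for all $\eta$ at once,

$$-\log L_{jn}(P(\eta))\ge(1-\delta)n\big(H+I(\theta_j,\eta)\big),\qquad -\log L_{jn}(P)\le(1+\delta)nH.$$

The matrices $Q=e^{-\delta}P+(1-e^{-\delta})Q'$, with $Q'$ stochastic, form a set of some measure $w>0$. On this set $L_{jn}(Q)\ge e^{-\delta n}L_{jn}(P)$. Hence

$$Z_{jn}(\eta)\ge(1-\delta)nI(\theta_j,\eta)-\delta(1+2H)n+\log w.$$

By Lemma 2.2, $I_0=\inf_{\eta\ge\theta_i}I(\theta_j,\eta)>0$. Choose $\delta$ so that $(\epsilon-\delta)I_0>\delta(1+2H)$. Increasing $A$ by a constant absorbs $\log w$ and gives (4.3). □

## V. AN ASYMPTOTICALLY EFFICIENT RULE

At stage $s\ge1$, write $n_j=T_{s-1}(j)$ and

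$$U_j=\sup\{\eta\in\Theta:Z_{jn_j}(\eta)\le\beta(s)\},\qquad\sup\emptyset=-\infty.$$

Play the following arms.

1) The *leaders*: the $m-1$ arms with the largest sample means $h_{jn_j}$.

2) The *challenger*: the nonleader with the largest $U_j$. If several nonleaders share a finite largest value $U$, take the one among them with the smallest $Z_{jn_j}(U)$.

All remaining ties are settled by arm number.

*Theorem 5.1:* Assume (1.1) and (1.2). For every $C\in\Theta^N$ and $0<\epsilon<1$, there is a constant $K$ such that this rule satisfies

$$R_t(C)\le\frac{c(C)}{1-\epsilon}\,\beta(t)+K\qquad\text{for all }t\ge1.\tag{5.1}$$

Hence the rule is uniformly good and $R_t(C)/\log t\to c(C)$. If $\theta^*=\sup\Theta$, its regret is bounded.

*Proof:* Take $A$ from Lemma 4.1, and fix a sample path on which (4.1)–(4.3) hold. The letter $K$ denotes constants that may change from line to line but depend on neither the path nor the time.

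Call an arm *mature* once it has been played $A$ times. Call a stage *regular* if every arm played in it is already mature. Each irregular stage uses one of the first $A$ plays of some arm, so there are at most $NA$ irregular stages. At a regular stage $s$ we have $s>A$, and (4.1) gives $U_i\ge\theta_i$ for every arm $i$.

*A: Suppose that at a regular stage $s$ the challenger $j$ has $\theta_j<\theta_i$ for some nonleader $i$. Then*

$$n_j\le\frac{\beta(s)}{(1-\epsilon)J(\theta_j,\theta_i)}+K\beta(A).\tag{5.2}$$

We have $U_j\ge U_i\ge\theta_i$. If $U_j>\theta_i$, then $Z_{jn_j}(\eta)\le\beta(s)$ for some $\eta\in\Theta$ above $\theta_i$, and (4.3) bounds $n_j$ by the first term. Otherwise $U_j=U_i=\theta_i$, and the tie-break gives

$$Z_{jn_j}(\theta_i)\le Z_{in_i}(\theta_i)\le\beta(A).$$

Now (4.3) bounds $n_j$ by the second term.

*B: Call a regular stage* misled *if some nonleader has a larger parameter than some leader. The number $M$ of misled stages up to time $t$ is at most $NA+K$.*

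By (4.2), the leaders at a regular stage have the $m-1$ largest parameters among the mature arms. This has two consequences.

First, suppose that a regular stage is not misled. Its leaders have the $m-1$ largest parameters among all arms. They remain mature, so no later regular stage is misled. A misled stage is thus preceded only by irregular or misled stages, and the $M$ stages in question all occur by time $NA+M$.

Second, at a misled stage $s$ the challenger $j$ is mature, so $\theta_j$ is at most the parameter of every leader. Hence $\theta_j<\theta_i$ for some nonleader $i$. By (5.2) and Lemma 2.2,

$$n_j\le K\beta(s)\le K\beta(NA+M).$$

The challenger is played, so a given pair $(j,n_j)$ occurs at most once. Since $\beta(r)=o(r)$,

$$M\le N\big(1+K\beta(NA+M)\big)\le\tfrac12(NA+M)+K.$$

Solving for $M$ proves B.

*C: The total loss satisfies*

$$\sum_{s\le t}\ell_s\le\frac{c(C)}{1-\epsilon}\,\beta(t)+KA.\tag{5.3}$$

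The loss per stage is bounded, so by B the irregular and misled stages contribute at most $KA$.

At any other stage, the leaders have the $m-1$ largest parameters and some nonleader $i$ has $\theta_i=\theta^*$. The loss is exactly $\Delta_j$, where $j$ is the challenger, and it vanishes unless $j$ is $m$-worst. By (5.2), an $m$-worst arm $j$ is the challenger in at most

$$1+\frac{\beta(t)}{(1-\epsilon)J(\theta_j,\theta^*)}+K\beta(A)$$

of these stages up to time $t$. Multiply by $\Delta_j$, sum over the $m$-worst arms, and use $\beta(A)\le KA$. This proves C.

Taking expectations in (5.3) and using (2.2) gives (5.1). The rule is therefore uniformly good, and the limit follows from Theorem 3.1 on letting $\epsilon\to0$. If $\theta^*=\sup\Theta$, then $c(C)=0$ and (5.1) is a constant bound. □

## VI. DENSE AND ISOLATED PARAMETER VALUES

It remains to express the constant as in [2]. Let

$$\lambda=\inf\{\eta\in\Theta:\eta>\theta^*\},$$

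so that $\lambda=\infty$ exactly when $\theta^*=\sup\Theta$. The additional conditions used in [2] are the following.

- *Continuity* [2, (2.11)]: $I(\theta,\eta)$ is continuous in $\eta>\theta$ for each $\theta$.
- *Log-concavity* [2, (4.1)]: $\log P(x,y,\theta)$ is concave in $\theta$ for each possible transition.
- *Denseness* [2, (2.12)]: for each $\theta\in\Theta$ and $\delta>0$, some $\eta\in\Theta$ satisfies $\mu(\theta)<\mu(\eta)<\mu(\theta)+\delta$.

*Theorem 6.1:* Assume (1.1) and (1.2), and let $C\in\Theta^N$.

1) Under continuity, if $\lambda<\infty$, every uniformly good rule satisfies (3.1) and (3.2) with $I(\theta_j,\lambda)$ in place of $J(\theta_j,\theta^*)$, including in the definition of $c(C)$.

2) Under log-concavity, if $\lambda<\infty$, the rule of Section V satisfies

$$\lim_{t\to\infty}\frac{R_t(C)}{\log t}=\sum_{j\ m\text{-worst}}\frac{\mu(\theta^*)-\mu(\theta_j)}{I(\theta_j,\lambda)}.$$

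3) If $\lambda=\infty$, that rule has bounded regret.

4) Under denseness, $\lambda=\theta^*$.

*Proof:* Let $j$ be $m$-worst and $\lambda<\infty$. Let $\eta$ tend to $\lambda$ through $\Theta\cap(\theta^*,\infty)$. Continuity gives $J(\theta_j,\theta^*)\le I(\theta_j,\lambda)$, so 1) follows from Theorem 3.1.

Under log-concavity, $I(\theta_j,\cdot)$ is a finite, nonnegative, convex function on $\mathbb R$ that vanishes at $\theta_j$. It is therefore continuous, and nondecreasing on $[\theta_j,\infty)$. Thus $J(\theta_j,\theta^*)=I(\theta_j,\lambda)$, and 2) follows from Theorem 5.1. That theorem also contains 3).

Finally, for $r>0$ apply denseness at $\theta^*$ with $\delta=\mu(\theta^*+r)-\mu(\theta^*)$. By (1.2), $\Theta$ meets $(\theta^*,\theta^*+r)$, which proves 4). □

Part 1) contains [2, Theorem 6.1], and together with 4) it gives [2, Theorem 3.1]. Parts 2)–4) give asymptotic efficiency in the full sense of [2, Theorems 5.1 and 7.1], with the rule of Section V replacing the two rules used there. Under log-concavity and denseness, $\Theta$ need not be known: running the rule with $\mathbb R$ in place of $\Theta$ yields the same constant.
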